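# On the Tolerance of a Risk Sensitive like Filter under Fast Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the risk sensitive like filter with relative entropy tolerance $c$ when its nominal model is an observable linear plant with nondegenerate white noises, sampled with a small period $h$. We show that the published convergence range has size $O(h^2)$, and that this order cannot be improved for stable plants with at least two states and weak or nearly isotropic sensing. Our main result is a lower bound on the error, valid for stable and unstable plants alike. For all sufficiently small $h$ and $c>0$, and under every probability law whose relative entropy per step is at most $c$, the long run mean square error of the filter exceeds that of the ordinary Kalman filter by at least a plant dependent constant times $c/(h(h+\sqrt c))$. A scalar example attains this order.

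## I. Introduction

Many discrete-time models come from sampling a physical plant. The sampling period is chosen by the designer, who expects that shortening it will do no harm. This is true of the Kalman filter, which approaches the Kalman-Bucy filter. It is natural to ask the same of a filter designed to withstand modeling errors.

Two classical ways of designing such filters are the minimax approach [1] and the risk sensitive approach [2]. Levy and Nikoukhah [3] combined them by letting an adversary perturb each time increment of the model within a relative entropy tolerance $c$. The result is a risk sensitive like filter, whose risk sensitivity parameter is recomputed at each step from the current covariance. The simulations in [3] show a clear gain over the Kalman filter on the least favorable model and a small loss on the nominal one.

The convergence of this filter has been studied by contraction methods, following Bougerol [4] and the constant parameter analysis in [5]. Zorzi and Levy [6] proposed a convergence range $0<c<c_{MAX}$ and discussed how to enlarge it. Later work treats other divergences [7], degenerate densities [8] and the least favorable model [9], always for a fixed discrete-time model. Vanishing sampling periods have recently been considered in Wasserstein robust control [10], but we know of no such analysis for this filter.

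Here we ask how far the range of [6] can be enlarged, and what is gained by enlarging it. We fix an observable plant with nondegenerate noises and take the period $h$ small.

- We have $c_{MAX}=O(h^2)$. For stable plants with at least two states and weak or nearly isotropic sensing, global convergence fails for *every* tolerance above a constant times $h^2$. For expanding plants with isotropic process noise, it holds for every tolerance.
- If $c/h^2\to\infty$, the iteration follows on bounded time intervals a differential equation in which $c$ does not appear.
- For every plant and every small $c>0$, the Kalman filter has strictly smaller long run error than the robust filter under *every* probability law with relative entropy at most $c$ per step. If the tolerance per unit of physical time is fixed, the Kalman error stays bounded on these laws as $h\to0$, while the robust error grows at least like $h^{-1/2}$ on each of them.

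The last statement is our main result. It does not require the iteration to converge.

Section II introduces the sampled model and the filter. Section III derives the limit equation, and Section IV treats convergence. The lower bound is in Section V and the examples are in Section VI. Proofs are collected in the Appendix.

We write $\mathcal P$ for the cone of $n\times n$ positive definite matrices and $\partial\mathcal P$ for the set of singular positive semidefinite ones. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$, and $\|\cdot\|$ is the spectral norm. The positive constants $m$ and $M$ may change from line to line. Unless stated otherwise, all constants, including those implicit in $O(\cdot)$ and in "$h$ small", depend only on the plant. The symbol $o(1)$ refers to $t\to\infty$ with everything else fixed.

## II. Risk sensitive like filtering of a sampled plant

A *plant* is a triple $(F,G,C)$ with $F\in\mathbb R^{n\times n}$, $G\in\mathcal P$, $C\in\mathbb R^{p\times n}$ and $(F,C)$ observable. Its state has drift $Fx$ and noise intensity $G$, and $Cx$ is observed in white noise of unit intensity. We put $S=C^\top C$. The sampled model is

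$$x_{t+1}=Ax_t+Q^{1/2}u_t,\qquad y_t=Hx_t+v_t,\tag{1}$$

where $u_t$ and $v_t$ are independent standard white Gaussian noises and

$$A=e^{hF},\qquad Q=\int_0^he^{sF}Ge^{sF^\top}ds,\qquad H=\sqrt h\,C.\tag{2}$$

This is the usual Kalman-Bucy scaling. The pair $(A,H)$ is observable for $h$ small.

Given $c>0$, $P_0\in\mathcal P$ and $\hat x_0=0$, the filter of [3] is

$$\hat x_{t+1}=A\hat x_t+K_t(y_t-H\hat x_t),\quad K_t=AV_tH^\top R_t^{-1},\quad R_t=I+HV_tH^\top,\tag{3}$$

$$V_t=(P_t^{-1}-\theta_tI)^{-1},\qquad P_{t+1}=r(V_t),\qquad r(V)=A(V^{-1}+hS)^{-1}A^\top+Q.\tag{4}$$

Here $\theta_t=\theta(P_t)$, where $\theta(P)\in(0,1/\lambda_1(P))$ solves

$$\gamma(\theta,P):=\frac12\sum_{i=1}^n(\kappa_i-1-\log\kappa_i)=c,\qquad \kappa_i=\frac1{1-\theta\lambda_i(P)}.\tag{5}$$

In [6] this parameter carries the index $t-1$. Since $\gamma$ increases with each $\theta\lambda_i(P)$, the function $\theta(P)$ is nonincreasing. It is also smooth and homogeneous of degree $-1$.

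For $\varepsilon\geq0$ we have $\varepsilon^2/(2+2\varepsilon)\le\varepsilon-\log(1+\varepsilon)\le\varepsilon^2/2$. The largest term of the sum in (5) lies between $2c/n$ and $2c$, so

$$1+2\sqrt{c/n}\le\kappa_1\le\rho:=1+2\sqrt c+4c,\qquad P_t\preceq V_t\preceq\rho P_t.\tag{6}$$

We use three standard facts [11]. First, $r$ is monotone. Second, for every matrix $K$,

$$r(V)\preceq(A-KH)V(A-KH)^\top+KK^\top+Q,\tag{7}$$

with equality when $K$ is the gain associated with $V$. Third, the ordinary Riccati iteration of an observable pair with $Q\succ0$ converges to its unique fixed point from every initial condition in $\mathcal P$.

Let $\bar P=r(\bar P)$. We denote by $\bar K$, $\bar R$ and $\bar x_t$ the gain, innovation variance and estimate of the steady state Kalman filter, with $\bar x_0=0$. The fading memory mapping $P\mapsto r(\rho P)$ is the Riccati mapping of the pair $(\sqrt\rho A,\sqrt\rho H)$. Let $\hat P$ be its fixed point. Monotonicity and (6) give

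$$\bar P-o(1)I\preceq P_t\preceq\hat P+o(1)I.\tag{8}$$

The lower comparison is the one used in [6]. We also need bounds that are uniform in $h$.

**Lemma 2.1.** *The following facts hold.*

1. *For $h$ small, $mI\preceq\bar P\preceq MI$.*
2. *For each $k>0$ there are $X_k\in\mathcal P$ and $h_k>0$ such that, if $h\le h_k$ and $c\le kh^2$, the set $\{P\in\mathcal P:P\preceq X_k\}$ is invariant under (4) and every trajectory enters it.*
3. *If $P_0\succeq\eta\bar P$ with $0<\eta\le1$, then $P_t\succeq\eta\bar P$ for all $t$ and all $c$.*

## III. A tolerance free limit

By (6), each step inflates the largest variance by a relative amount at least of order $\sqrt c$. The plant dynamics change it by a relative amount of order $h$. When $\sqrt c\gg h$, the inflation drives $V_t^{-1}$ towards $\partial\mathcal P$. To describe the motion along $\partial\mathcal P$, define for symmetric $Y$

$$\pi(Y)=Y-\lambda_n(Y)I,\qquad f(Y)=S-YF-F^\top Y-YGY.$$

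Set $Z_t=\pi(V_t^{-1})=\pi(P_t^{-1})$, $\omega_t=\lambda_n(V_t^{-1})$ and $\epsilon=\sqrt{c/n}$.

**Lemma 3.1.** *There is $k_0>0$ with the following property. For each $b>0$ there are $M_b,h_b>0$ such that, if $h\le h_b$, $c\ge k_0h^2$ and $\|P_0^{-1}\|\le b$, then for all $t$ we have $\|Z_t\|\le M_b$ and*

$$Z_{t+1}=\pi\big(Z_t+hf(Z_t)+E_t\big),\qquad\|E_t\|\le M_b\,h(h+\omega_t),\tag{9}$$

$$\omega_t\le(1+\epsilon)^{-t}\omega_0+h\lambda_1(S)/\epsilon.\tag{10}$$

**Proposition 3.1.** *Fix $P_0\in\mathcal P$. The equation*

$$\dot Y=f(\pi(Y)),\qquad Y(0)=P_0^{-1}\tag{11}$$

*has a unique solution on $[0,\infty)$. Let $Z=\pi(Y)$ and fix $\tau>0$. For $h$ small, all $c\ge k_0h^2$ and $0\le th\le\tau$,*

$$\|V_t^{-1}-Z(th)\|\le M\Big(h+\frac h{\sqrt c}+(1+\epsilon)^{-t}\Big).$$

*Here $M$ and the bound on $h$ may depend on $P_0$ and $\tau$, but not on $c$.*

At a positive time where $Z$ is differentiable, let $\xi$ be a unit vector in $\ker Z$. The nonnegative function $\xi^\top Z(\cdot)\xi$ vanishes there, so its derivative does too. Hence, almost everywhere,

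$$\dot Z=S-|C\xi|^2I-ZF-F^\top Z-ZGZ.\tag{12}$$

This is the continuous-time risk sensitive Riccati equation in information form. Its parameter $|C\xi|^2$ holds the solution exactly at the breakdown point. Thus all tolerances with $c/h^2\to\infty$, including $c=h$ and $c=1$, give the same singular limit.

## IV. Convergence of the sampled filter

We say that (4) *converges globally* if all its trajectories converge to one fixed point in $\mathcal P$.

The bound proposed in [6, Sec. V] is $c_{MAX}=\gamma(\phi_N,\bar P_q)$. Here $\bar P_q=r^q(Q)$, and $\phi_N$ is the value of the risk sensitivity parameter up to which the $N$-block Gramians of [6] remain positive definite. The contraction estimate there holds the sequence $\theta_t$ fixed, whereas different trajectories of (4) generate different sequences. We therefore prove convergence independently, accounting for the variation of $\theta$.

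**Proposition 4.1.** *For $h$ small, $c_{MAX}\le Mh^2$ for all $N\geq n$ and all $q$. Moreover, there is $k_1>0$ such that (4) converges globally for $h$ small and $0<c\le k_1h^2$.*

The order $h^2$ might seem an artifact of the method. The next result shows that no method can improve it for all plants. If $F$ is Hurwitz, let $\Pi$ solve $F\Pi+\Pi F^\top+G=0$ and put $\mu(Z)=\lambda_1(\Pi^{1/2}Z\Pi^{1/2})$.

**Proposition 4.2.** *Let $n\ge2$, let $F$ be Hurwitz, and assume that*

$$\big(\lambda_1(S)-\lambda_n(S)\big)\,\lambda_1(\Pi G^{-1}\Pi)<\tfrac14.\tag{13}$$

*There is $k_2>0$ such that the following hold for $h$ small and every $c\ge k_2h^2$.*

1. *There are two trajectories of (4) with $\|P_t^{-1}-(P_t')^{-1}\|\ge m$ for all $t$. Hence (4) does not converge globally.*
2. *Assume also that $f(Z)$ is not a multiple of $I$ for any $Z\in\partial\mathcal P$ with $\mu(Z)\ge1/2$. Then $P_t$ has no limit for a nonempty open set of initial conditions.*

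Condition (13) holds for every stable plant with $C=I$. For a given stable plant, it also holds once $C$ is multiplied by a small enough factor. Some hypothesis on the plant is needed, as the opposite case shows.

**Proposition 4.3.** *If $F+F^\top\succ0$ and $G$ is a multiple of $I$, then for $h$ small (4) converges globally for every $c>0$.*

The proof replaces the Thompson metric by a norm on information matrices, in which $P_t^{-1}\mapsto V_t^{-1}$ is nonexpansive whatever the tolerance.

## V. A lower bound on the error

We return to an arbitrary plant. Let $\mathbb P$ be the law of (1) with $x_0\sim\mathcal N(0,\bar P)$. Let $\tilde{\mathbb P}$ be any probability law for the states and observations, not necessarily Gaussian, Markov or stationary. Write $\mathcal D_T$ for the relative entropy of $\tilde{\mathbb P}$ with respect to $\mathbb P$ on $(x_0,\dots,x_T,y_0,\dots,y_{T-1})$, and set

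$$d(\tilde{\mathbb P})=\limsup_{T\to\infty}\mathcal D_T/T.$$

This rate is unchanged if the nominal law of $x_0$ is replaced by another nondegenerate Gaussian. By the chain rule, $d(\tilde{\mathbb P})\le c$ whenever the initial divergence is finite and each transition of $\tilde{\mathbb P}$ has expected divergence at most $c$ from the nominal one.

The excess error of the robust filter over the Kalman filter is

$$\mathcal E(\tilde{\mathbb P})=\liminf_{T\to\infty}\frac1T\sum_{t<T}\tilde{\mathbb E}\big[\,|x_t-\hat x_t|^2-|x_t-\bar x_t|^2\big].$$

We first show that the two gains stay apart on average, whether or not (4) converges. Let

$$\Gamma_t=HA^{-1}(K_t-\bar K)=\bar R^{-1}-R_t^{-1}.$$

**Lemma 5.1.** *For $h$ small, $0<c\le1$ and every $P_0\in\mathcal P$,*

$$\limsup_{t\to\infty}\|\Gamma_t\|\le M\sqrt c,\qquad\liminf_{T\to\infty}\frac1T\sum_{t<T}\operatorname{tr}\Gamma_t\ge m\sqrt c.$$

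The extra gain injects noise into the estimate. A perturbed model must spend relative entropy either to suppress this noise or to correlate it with the Kalman error. Bounding both costs gives the main result.

**Proposition 5.1.** *For every plant there are $m_*,M_*,h_*>0$ with the following property. For $h\le h_*$, $0<c\le1$, every $P_0\in\mathcal P$ and every law with $d(\tilde{\mathbb P})<\infty$,*

$$\mathcal E(\tilde{\mathbb P})\ge\frac1h\left(\frac{m_*\,c}{h+\sqrt c}-M_*\,d(\tilde{\mathbb P})\right),\tag{14}$$

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\tilde{\mathbb E}|x_t-\bar x_t|^2\le M_*\left(1+\frac{d(\tilde{\mathbb P})}h\right).\tag{15}$$

*In particular, if also $h+\sqrt c\le m_*/(2M_*)$, then*

$$\inf_{d(\tilde{\mathbb P})\le c}\mathcal E(\tilde{\mathbb P})\ \ge\ \frac{m_*\,c}{2h(h+\sqrt c)}>0.\tag{16}$$

For $h$ small, (16) covers the whole range $0<c<c_{MAX}$, and larger tolerances make the bound worse. If $c\to0$ and $c/h^2\to\infty$, the robust error is at least of order $\sqrt c/h$ on every law in the ball $\{d\le c\}$. The Kalman error is $O(1+c/h)$ on the same ball. Hence the *best* case of the robust filter is worse than the *worst* case of the Kalman filter by a factor tending to infinity.

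This does not contradict the saddle point theorem of [3]. That game is myopic. Moreover, its perturbed increments need not be probability densities for each $x_t$, since they are normalized only after averaging over $x_t$ [3, eq. (3.17)]. The least favorable state space model is then obtained by a backward recursion [3], [9].

By (14), any law on which the robust filter does at least as well as the Kalman filter satisfies

$$d(\tilde{\mathbb P})\ge\frac{m_*}{M_*}\,\frac c{h+\sqrt c}.$$

When $h$ and $c$ are small, such a law lies far outside the ball of radius $c$.

## VI. Examples

Consider first a Brownian signal, $F=0$ and $G=C=1$. Here $V_t=\kappa P_t$ with $\kappa>1$ and $\kappa-1-\log\kappa=2c$. Thus (4) is an ordinary Riccati iteration, and it converges. The limit $z$ of $1-R_t^{-1}$ solves

$$z\,(z-1+1/\kappa)=h^2(1-z).$$

Let $\bar z\sim h$ be the corresponding value for $\kappa=1$. Under the nominal law, $\hat x_t-\bar x_t$ is orthogonal to the Kalman error. In steady state it is an autoregression with pole $1-z$, driven by the Kalman innovations with gain $(z-\bar z)/\sqrt h$. Therefore

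$$\mathcal E(\mathbb P)=\frac{(z-\bar z)^2\,\bar R}{h\,z(2-z)}.$$

For $c\le1$, Lemma 5.1 gives $z-\bar z\le M\sqrt c$, and $z\ge\max(\bar z,1-1/\kappa)\ge m(h+\sqrt c)$. Hence $\mathcal E(\mathbb P)\le Mc/(h(h+\sqrt c))$, so the order in (16) is attained.

For instance, take $h=c=10^{-4}$, which allows one nat per unit time. The nominal errors are close to $1$ for the Kalman filter and close to $100$ for the robust filter. By (20) below, with $\ell=\bar P(2-\bar z)/\bar z$, the Kalman error is less than $11$ on the whole ball.

Consider next the damped oscillator

$$F=\begin{bmatrix}-2&-2\\2&-2\end{bmatrix},\qquad G=I,\qquad C=\begin{bmatrix}1&0\end{bmatrix}.$$

Here $\Pi=I/4$, and the left side of (13) is $1/16$. A matrix $Z\in\partial\mathcal P$ with $\mu(Z)\ge1/2$ has the form $a\xi\xi^\top$ with $|\xi|=1$ and $a\ge2$. For a unit vector $\xi'\perp\xi$,

$$|\xi^\top f(Z)\xi'|=|\xi^\top S\xi'-a\,\xi^\top F\xi'|\ge2a-\tfrac12>0.$$

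Both parts of Proposition 4.2 apply. For $h$ small, the iteration converges globally when $c\le k_1h^2$, and it has an open set of nonconvergent trajectories for every $c\ge k_2h^2$. If $F$ is replaced by $-F$, Proposition 4.3 gives global convergence for every $c$, although $c_{MAX}$ is still $O(h^2)$.

## VII. Conclusion

For rapidly sampled plants, the order $h^2$ of the convergence range in [6] cannot be improved in general. Even where it can be improved, at every small tolerance the filter is beaten by the Kalman filter on all probability laws within that tolerance. These results are asymptotic in $h$, with constants that depend on the plant. Propositions 4.2 and 4.3 cover two classes of plants, and a complete classification remains open.

## Appendix

### A. Proof of Lemma 2.1

Let $\alpha=\sqrt k+1$, so that $\rho\le1+2\alpha h$ for $c\le kh^2$ and $h$ small. Choose $L$ such that $F_L=F+\alpha I-LC$ is Hurwitz, and let $X_k$ solve

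$$F_LX_k+X_kF_L^\top+LL^\top+G+2I=0.$$

By (7) with $K=\sqrt hL$, both $r(P)$ and the image of $P$ under (4) are bounded above by the monotone affine mapping

$$\mathcal A(P)=(1+2\alpha h)(A-hLC)P(A-hLC)^\top+hLL^\top+Q.$$

For $h$ small, depending on $k$, we have $\mathcal A(X_k)=X_k-2hI+O(h^2)\preceq X_k-hI$. Thus the linear part of $\mathcal A$ is stable, and its iterates converge to a fixed point below $X_k-hI$. This proves point 2, and also $\bar P\preceq X_1$.

The equation $\bar P=r(\bar P)$ now gives $\lambda_n(\bar P)\ge(1-Mh)\lambda_n(\bar P)+mh$, which completes point 1. Point 3 follows from $V_t\succeq P_t$ and $r(\eta\bar P)\succeq\eta\,r(\bar P)$. ∎

### B. Proofs of Lemma 3.1 and Proposition 3.1

By Lemma 2.1, $V_t^{-1}\preceq P_t^{-1}$ is bounded in terms of $b$ and the plant, and hence so is $Z_t$. We have $P_{t+1}^{-1}=g(V_t^{-1}+hS)$, where

$$g(Y)=(AY^{-1}A^\top+Q)^{-1}=A^{-\top}Y(A+QA^{-\top}Y)^{-1}.\tag{17}$$

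The last expression shows that $g(Y+hS)=Y+hf(Y)+O(h^2)$ uniformly on bounded sets. Now $V_t^{-1}=Z_t+\omega_tI$, the function $f$ is locally Lipschitz, and $\pi$ ignores multiples of $I$. This gives (9).

Dropping $Q$ in (4) gives $\lambda_n(P_{t+1}^{-1})\le(1+Mh)(\omega_t+h\lambda_1(S))$. By (6), $\omega_{t+1}\le\lambda_n(P_{t+1}^{-1})/(1+2\epsilon)$. For $k_0$ large and $h$ small, $(1+Mh)(1+\epsilon)\le1+2\epsilon$. Hence

$$\omega_{t+1}\le\frac{\omega_t+h\lambda_1(S)}{1+\epsilon},$$

and (10) follows.

For the Proposition, let $b=\|P_0^{-1}\|$, $Y_0=P_0^{-1}$ and $Y_{t+1}=Y_t+hf(Z_t)+E_t$. By (9) and induction, $\pi(Y_t)=Z_t$. Thus $Y_t$ is a perturbed Euler scheme for (11). The field $f\circ\pi$ is bounded and Lipschitz on $\{Y:\|\pi(Y)\|\le M_b+1\}$. As long as the solution of (11) stays in this set and $th\le\tau$, the discrete Gronwall inequality and (10) give

$$\|Y_t-Y(th)\|\le M\Big(h+h\sum_{s<t}\omega_s\Big)\le M\Big(h+\frac h{\sqrt c}\Big).$$

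Taking $c=1$ and $h\to0$ shows that $\|\pi(Y)\|\le M_b$ up to any exit time. So the solution never leaves the set, and it exists for all times. The claimed estimate follows from $V_t^{-1}=\pi(Y_t)+\omega_tI$ and (10). ∎

### C. Proof of Proposition 4.1

For $0<\phi<\phi_N$, the Gramian $\Omega_{\phi I}$ of [6, Sec. IV] is positive definite. Completing the square gives

$$x_0^\top\Omega_{\phi I}x_0=\min_{u_0,\dots,u_{N-1}}\sum_{t<N}\big(|u_t|^2+|Hx_t|^2-\phi|x_t|^2\big),$$

where $x_t$ obeys (1). The stationary value is a minimum because the quadratic part in $u$ has matrix $\mathcal Q_{\phi I}^{-1}\succ0$, in the notation of [6]. Taking $u=0$ and $x_0\neq0$ yields $\phi<h\lambda_1(S)$. Since $\bar P_q\preceq\bar P\preceq MI$, we get $c_{MAX}\le\gamma(h\lambda_1(S),MI)=O(h^2)$.

For convergence, let $c\le h^2$ and $P\preceq X_1$. Put $\|\Delta\|_P=\|P^{-1/2}\Delta P^{-1/2}\|$ and vary $P$ in the direction $\Delta$. Monotonicity and homogeneity of $\theta$ give $|\delta\theta|\le\theta\|\Delta\|_P$. The variation of $V$ is

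$$\delta V=V(P^{-1}\Delta P^{-1}+\delta\theta\,I)V.$$

The matrices $V$ and $P$ commute, and $\theta V$ has eigenvalues $\kappa_i-1$. Hence $\|\delta V\|_V\le(2\rho-1)\|\Delta\|_P$.

The variation of $r(V)$ is $\Phi\,\delta V\,\Phi^\top$, where $\Phi=A-KH$ and $K$ is the gain associated with $V$. By (7) and $r(V)\preceq X_1$,

$$\Phi V\Phi^\top\preceq r(V)-Q\preceq(1-mh)\,r(V).$$

The differential of (4) therefore has norm at most $(2\rho-1)(1-mh)$. This is less than one for $c\le k_1h^2$ with $k_1$ small.

The Thompson metric is complete and is the length metric of the norms $\|\cdot\|_P$ [12]. The path $P^{1/2}(P^{-1/2}P'P^{-1/2})^sP^{1/2}$, $0\le s\le1$, has minimal length and lies below $(1-s)P+sP'$. So (4) is a strict contraction of the closed set $\{P\in\mathcal P:P\preceq X_1\}$, which every trajectory enters. ∎

### D. Proof of Proposition 4.2

Let $\beta=\lambda_n(\Pi^{-1}G\Pi^{-1})$ and $s=\lambda_1(S)-\lambda_n(S)$, so that (13) reads $s<\beta/4$. Fix $0<\eta<1/8$ such that $\beta a(1-a)>s$ whenever $|a-\frac12|\le2\eta$.

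We use initial conditions

$$P_0^{-1}=Z_0+\omega I,\qquad Z_0\in\partial\mathcal P,\quad\mu(Z_0)\le1,\quad0<\omega\le\bar\omega\le1.$$

Lemma 3.1 applies to all of them with the same $b$. By (10), we can make $\sup_t(h+\omega_t)$ as small as we wish by choosing $\bar\omega$, $1/k_2$ and $h$ small. By (9), $\|Z_{t+1}-Z_t\|\le Mh$.

*A barrier.* Testing on a unit null vector of $Z_t$ gives

$$\lambda_n(Z_t+hf(Z_t)+E_t)\le h\lambda_1(S)+\|E_t\|.$$

Write $\mu_t=\mu(Z_t)$, and choose $\xi$ with $Z_t\xi=\mu_t\Pi^{-1}\xi$ and $\xi^\top\Pi^{-1}\xi=1$. The Lyapunov equation for $\Pi$ gives

$$\xi^\top f(Z_t)\xi=\xi^\top S\xi+\mu_t(1-\mu_t)\,\xi^\top\Pi^{-1}G\Pi^{-1}\xi.$$

Consequently, if $\mu_t\le1$,

$$\mu_{t+1}\ge\xi^\top Z_{t+1}\xi\ge\mu_t+h|\xi|^2\big[\beta\mu_t(1-\mu_t)-s-M(h+\omega_t)\big].$$

With the choices above, $\mu_{t+1}\ge\mu_t$ whenever $|\mu_t-\frac12|\le2\eta$, and $|\mu_{t+1}-\mu_t|<\eta$ always. Hence each of the conditions $\mu_t\ge\frac12$ and $\mu_t>\frac12-\eta$ persists once it holds.

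*Point 1.* We use a retraction argument of Ważewski type [13]. Fix $\omega=\bar\omega$, and let

$$\mathcal B=\{Z\in\partial\mathcal P:\mu(Z)\le\tfrac12\},\qquad\Sigma=\{Z\in\partial\mathcal P:\mu(Z)=\tfrac12\}.$$

The mapping $\pi$ is a positively homogeneous homeomorphism from the traceless symmetric matrices onto $\partial\mathcal P$. So $\mathcal B$ is a compact ball of dimension $n(n+1)/2-1\ge2$, and the inclusion of its boundary $\Sigma$ in $\partial\mathcal P\setminus\{0\}$ is not null-homotopic.

Suppose that every trajectory with $Z_0\in\mathcal B$ eventually satisfies $\mu_t>\frac12-\eta$. This condition is open and persistent. By compactness, it holds at a common time $T$. Then $Z_0\mapsto Z_T$ maps $\mathcal B$ continuously into $\partial\mathcal P\setminus\{0\}$, so its restriction to $\Sigma$ is null-homotopic.

On the other hand, for $Z_0\in\Sigma$ we have $\mu_t\ge\frac12$ for all $t$. The paths $\pi((1-a)Z_t+aZ_{t+1})$, $0\le a\le1$, stay within $Mh$ of $Z_t$ and so avoid $0$. They make the same restriction homotopic to the inclusion, a contradiction.

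Thus some trajectory has $\mu_t\le\frac12-\eta$ for all $t$, while those starting on $\Sigma$ have $\mu_t\ge\frac12$. Point 1 follows because $\mu\circ\pi$ is Lipschitz.

*Point 2.* The conditions $\frac12<\mu(Z_0)<1$ and $0<\omega<\bar\omega$ define a nonempty open set of matrices $P_0$. For these, $Z_t$ stays in the compact set $\{Z\in\partial\mathcal P:\mu(Z)\ge\frac12,\ \|Z\|\le M_b\}$. By hypothesis, the traceless part of $f$ has norm at least $m$ on this set.

By (9), $P_{t+1}^{-1}-P_t^{-1}$ has the same traceless part as $hf(Z_t)+E_t$. Once $\sup_t(h+\omega_t)$ is small, this part has norm at least $mh/2$ for all $t$. So $P_t^{-1}$ has no limit. Since $P_t\succeq Q$ for $t\ge1$, neither has $P_t$. ∎

### E. Proof of Proposition 4.3

On symmetric matrices consider the norm

$$\|\Delta\|_\diamond=\min\{a+b:\ a,b\ge0,\ -bI\preceq\Delta\preceq aI\}.$$

The function $\vartheta(Y)=\theta(Y^{-1})$ is nondecreasing. It also satisfies $\vartheta(Y+aI)\le\vartheta(Y)+a$ for $a\ge0$, by (5) and the inequality $(\vartheta+a)/(\lambda_i(Y)+a)\ge\vartheta/\lambda_i(Y)$.

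Suppose that $-bI\preceq Y-Y'\preceq aI$ with $a,b\ge0$. Then $\varepsilon=\vartheta(Y)-\vartheta(Y')$ lies in $[-b,a]$, and

$$-(b+\varepsilon)I\preceq\big(Y-\vartheta(Y)I\big)-\big(Y'-\vartheta(Y')I\big)\preceq(a-\varepsilon)I.$$

Both $b+\varepsilon$ and $a-\varepsilon$ are nonnegative, and their sum is $a+b$. So $P_t^{-1}\mapsto V_t^{-1}+hS$ is nonexpansive in $\|\cdot\|_\diamond$ for every $c$.

The differential of the mapping $g$ in (17) is $\Delta\mapsto J^\top\Delta J$, where, on bounded sets,

$$J^{-1}=A+QA^{-\top}Y=I+h(F+GY)+O(h^2).$$

For $Y\succ0$ the hypotheses make the symmetric part of $J^{-1}$ at least $(1+mh)I$. Hence $\|J\|\le(1+mh)^{-1}$ and $\|J^\top\Delta J\|_\diamond\le(1+mh)^{-2}\|\Delta\|_\diamond$.

It follows that $P_t^{-1}\mapsto P_{t+1}^{-1}$ is a strict contraction of $\{Y:0\prec Y\preceq2\bar P^{-1}\}$. This set is invariant by Lemma 2.1, and every trajectory enters it by (8). Therefore $P_t^{-1}$ converges to a limit independent of $P_0$. The limit is positive definite because $P_t$ is bounded, again by (8). ∎

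### F. Proof of Lemma 5.1

For every $V\in\mathcal P$,

$$\log\det(I+HVH^\top)=\log\det V-\log\det r(V)+2h\operatorname{tr}F+\chi(V),\tag{18}$$

where

$$\chi(V)=\log\det\big(I+Q^{1/2}A^{-\top}(V^{-1}+hS)A^{-1}Q^{1/2}\big)$$

is nonnegative and nonincreasing in $V$.

*Upper bound.* Let $\hat R=I+\rho H\hat PH^\top\succeq\bar R$. Evaluating (18) at $\rho\hat P$ and at $\bar P$ gives $\det\hat R\le\rho^n\det\bar R$. All eigenvalues of $\bar R^{-1}\hat R$ are at least one, so $\hat R\preceq\rho^n\bar R$. By (6) and (8),

$$\bar R-o(1)I\preceq R_t\preceq\rho^n\bar R+o(1)I.\tag{19}$$

Hence $\limsup_t\|\Gamma_t\|\le1-\rho^{-n}\le6n\sqrt c$.

*Lower bound for $c\ge kh^2$.* Sum (18) along the trajectory. The sequence $\log\det P_t$ is bounded, $\det V_t\ge(1+2\sqrt{c/n})\det P_t$, and $\log\det\bar R=O(h)$. Thus, for a large enough $k$ depending only on the plant,

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\log\det(\bar R^{-1}R_t)\ge\log(1+2\sqrt{c/n})-Mh\ge m\sqrt c.$$

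Since $\rho\le7$, (19) places the eigenvalues of $\bar R^{-1}R_t$ within $o(1)$ of $[1,7^n]$. On this interval $1-1/a\ge7^{-n}\log a$. As $I\preceq\bar R\preceq MI$, we obtain $\operatorname{tr}\Gamma_t\ge m\log\det(\bar R^{-1}R_t)-o(1)$, and the claim follows.

*Lower bound for $c\le kh^2$.* By Lemma 2.1 and (8), $mI\preceq P_t\preceq V_t\preceq MI$ for large $t$. Then $\theta_t\ge m\sqrt c$ by (6), and

$$V_t\succeq P_t+\theta_tP_t^2\succeq P_t+m\sqrt c\,I.$$

In particular, $a_t=\lambda_n(V_t-\bar P)$ is eventually positive. Applying (7) with the gain $K_t$ to both $V_t$ and $\bar P$ gives

$$P_{t+1}-\bar P\succeq(A-K_tH)(V_t-\bar P)(A-K_tH)^\top.$$

Since $A-K_tH=I+O(h)$, we get $a_{t+1}\ge(1-Mh)a_t+m\sqrt c$. So $a_t\ge m\sqrt c/h$ for large $t$, and $R_t-\bar R\succeq m\sqrt c\,CC^\top$. Finally, $I\preceq\bar R\preceq R_t\preceq MI$ and $C\ne0$ give

$$\operatorname{tr}\Gamma_t\ge M^{-2}\operatorname{tr}(R_t-\bar R)\ge m\sqrt c.\qquad∎$$

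### G. Proof of Proposition 5.1

We use the Donsker-Varadhan inequality [14]: for any $\tilde{\mathbb P}$-integrable function $\Psi$ of $(x_0,\dots,x_T,y_0,\dots,y_{T-1})$,

$$\tilde{\mathbb E}\Psi\le\mathcal D_T+\log\mathbb Ee^\Psi.$$

Since $d(\tilde{\mathbb P})<\infty$, every $\mathcal D_T$ is finite. As $\mathbb P$ is Gaussian, all second moments under $\tilde{\mathbb P}$ are finite. Put $\sigma=h+\sqrt c$ and

$$e_t=x_t-\bar x_t,\qquad\delta_t=\hat x_t-\bar x_t,\qquad\nu_t=y_t-H\bar x_t,\qquad\Lambda_T=\sum_{t<T}\tilde{\mathbb E}|\delta_t|^2.$$

The vector $\delta_t$ is a linear function of $\nu_0,\dots,\nu_{t-1}$. Under $\mathbb P$, the $\nu_t$ are independent $\mathcal N(0,\bar R)$ vectors. Let $\mathbf e$, $\boldsymbol\delta$ and $\boldsymbol\nu$ stack $e_t$, $\delta_t$ and $\bar R^{-1/2}\nu_t$ for $t<T$.

*Step 1: the Kalman error.* With $\bar\Phi=A-\bar KH$, we have $\mathbb E[e_{t+j}e_t^\top]=\bar\Phi^j\bar P$ and $\bar\Phi\bar P\bar\Phi^\top\preceq\bar P-Q\preceq(1-mh)\bar P$. So the nominal covariance $\mathcal C$ of $\mathbf e$ satisfies

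$$\|\mathcal C\|\le\ell:=\|\bar P\|+2\sum_{j\ge1}\|\bar\Phi^j\bar P\|\le M/h.$$

For $\Psi=|\mathbf e|^2/(4\ell)$,

$$\log\mathbb Ee^\Psi=-\tfrac12\log\det\big(I-\mathcal C/(2\ell)\big)\le\operatorname{tr}\mathcal C/(2\ell).$$

Hence

$$\tilde{\mathbb E}|\mathbf e|^2\le2T\operatorname{tr}\bar P+4\ell\,\mathcal D_T,\tag{20}$$

which proves (15).

*Step 2: the cost of correlating $\delta_t$ with $e_t$.* Under $\mathbb P$, write $\mathbf e=\mathcal U\boldsymbol\nu+\mathbf e'$ with $\mathbf e'$ Gaussian and independent of $\boldsymbol\nu$. Since $e_t$ is orthogonal to past innovations, the block $(t,s)$ of $\mathcal U$ vanishes for $s<t$. Therefore the block $s$ of $\mathcal U^\top\boldsymbol\delta$ depends only on $\nu_0,\dots,\nu_{s-1}$. Integrating out $\mathbf e'$, and then $\nu_{T-1},\dots,\nu_0$ in this order, gives for every real $a$

$$\mathbb E\exp\Big(a\,\boldsymbol\delta^\top\mathbf e-\frac{a^2}2\boldsymbol\delta^\top\mathcal C\boldsymbol\delta\Big)=\mathbb E\exp\Big(a\,\boldsymbol\delta^\top\mathcal U\boldsymbol\nu-\frac{a^2}2|\mathcal U^\top\boldsymbol\delta|^2\Big)=1.$$

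With $a=1/(2\ell)$, the Donsker-Varadhan inequality yields $\tilde{\mathbb E}\,\boldsymbol\delta^\top\mathbf e\le\Lambda_T/4+2\ell\mathcal D_T$. Consequently

$$\sum_{t<T}\tilde{\mathbb E}\big[|e_t-\delta_t|^2-|e_t|^2\big]\ge\tfrac12\Lambda_T-4\ell\,\mathcal D_T.\tag{21}$$

*Step 3: the cost of keeping $\delta_t$ small.* Subtracting the two filter recursions gives $\delta_{t+1}=(A-K_tH)\delta_t+(K_t-\bar K)\nu_t$. Put $\zeta_t=HA^{-1}\delta_t$ and $w_t=R_t^{-1}H\delta_t$. Since $HA^{-1}K_t=I-R_t^{-1}$,

$$\zeta_{t+1}=w_t+\Gamma_t\nu_t.$$

By Lemma 5.1, there is a deterministic time $t_0$ after which $\|\Gamma_t\|\le M\sqrt c$ and $\|I-R_t^{-1}\|\le M\sigma$. For $t\ge t_0$ we thus have

$$|w_t|+|\zeta_t|\le M\sqrt h\,|\delta_t|,\qquad|w_t-\zeta_t|\le M\sqrt h\,\sigma|\delta_t|.$$

It follows that

$$\Psi_t:=|\Gamma_t\nu_t|^2+2w_t^\top\Gamma_t\nu_t=|\zeta_{t+1}|^2-|w_t|^2\le|\zeta_{t+1}|^2-|\zeta_t|^2+Mh\sigma|\delta_t|^2.\tag{22}$$

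Let $W_t=\Gamma_t\bar R\Gamma_t$. Then $\|W_t\|\le Mc$ and $\operatorname{tr}W_t\ge\operatorname{tr}\Gamma_t^2$. A Gaussian integration gives

$$\begin{aligned}\log\mathbb E\big[e^{-\Psi_t/\sigma}\mid\nu_0,\dots,\nu_{t-1}\big]&=\frac2{\sigma^2}\,w_t^\top W_t\Big(I+\frac{2W_t}\sigma\Big)^{-1}w_t-\frac12\log\det\Big(I+\frac{2W_t}\sigma\Big)\\&\le Mh|\delta_t|^2-\frac m\sigma\operatorname{tr}\Gamma_t^2,\end{aligned}$$

where we used $c\le\sigma^2$ and $c/\sigma\le1$. Hence, for $t_0<T'\le T$, the exponential of

$$\sum_{t_0\le t<T'}\Big(\frac m\sigma\operatorname{tr}\Gamma_t^2-Mh|\delta_t|^2-\frac{\Psi_t}\sigma\Big)$$

has nominal expectation at most one. The Donsker-Varadhan inequality and (22) now give

$$m\sum_{t_0\le t<T'}\operatorname{tr}\Gamma_t^2\le\sigma\mathcal D_T+Mh\sigma\Lambda_T+\tilde{\mathbb E}|\zeta_{T'}|^2.\tag{23}$$

Choose an integer $T'\in[T/2,T)$ with $\tilde{\mathbb E}|\delta_{T'}|^2\le3\Lambda_T/T$. For large $T$, the last term of (23) is then at most $h\sigma\Lambda_T$. By Lemma 5.1 and the Cauchy-Schwarz inequality, the left side is at least $mcT$ for large $T$. Therefore

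$$\Lambda_T\ge\frac{mcT}{h\sigma}-\frac{M\mathcal D_T}h.$$

Substitute this in (21), use $\ell\le M/h$, divide by $T$ and let $T\to\infty$. This proves (14), and (16) follows at once. ∎
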